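# A Characterization of Learning from Positive and Unlabeled Data without the Class Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most methods for learning from positive and unlabeled (PU) data need the class prior. The variational approach of Chen et al. was motivated by the question of whether it can be dispensed with. We answer the statistical form of this question for every model of the class posterior, allowing overlapping classes, approximate anchor sets and bounded selection bias. The Bayes risk is uniformly attainable without the prior if and only if the model contains no *ambiguous pattern*, an array of twelve numbers subject to a rank-one condition. An associated dimension bounds the sample complexity polynomially from both sides. A second dimension characterizes when the prior itself is uniformly estimable, and the two conditions differ. For halfspaces with Massart noise, the prior is not uniformly estimable at any positive noise level, yet the classifier is learnable exactly when that level is at most $(3-\sqrt5)/2$.

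## 1 Introduction

Disease registries, lists of confirmed frauds and records of species sightings contain verified positives but no verified negatives. *Positive-unlabeled* (PU) learning builds a classifier from such a list and a sample of the whole population [1, 2]. Let $f$ be the population distribution, $f_P$ the distribution of positives and $\pi_P$ the *class prior*. The misclassification rate of a classifier $h$ is

$$\mathcal R(h)=f\{h=+1\}+\pi_P\big(1-2f_P\{h=+1\}\big).\tag{1}$$

Empirical risk minimization therefore applies once $\pi_P$ is given [3, 4].

**Problems of prior-free learning.** The prior is identifiable if there is an *anchor set*, a region of positive mass that contains only positives. Identifiability gives no rate of convergence [5], and the known rates need further structure [6–9]. Chen et al. [10] asked whether estimating the prior is necessary at all. Their variational method, VPU, fits the posterior by minimizing $\log\mathbb E_f\Phi-\mathbb E_{f_P}\log\Phi$ over a model and normalizing the maximum of $\Phi$ to one.

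That analysis is asymptotic, and it leaves the question open in a further sense. An accurate posterior $\Phi$ yields the accurate prior $\mathbb E_f\Phi$, so no guarantee for the posterior can separate the two tasks.

**Contributions.** We determine *for which models a finite PU sample suffices to approach the Bayes risk when the prior is unknown*.

- A model is learnable exactly when it contains no ambiguous pattern (Theorem 5), with polynomial upper and lower bounds on the sample size (Theorem 7).
- We characterize the models whose prior is uniformly estimable (Theorem 8). The posterior, which is the target of VPU, is learnable from PU data exactly when it is learnable from fully labeled data (Theorem 9).
- Under Massart noise, classification has a sharp threshold. Below it the excess risk is $O(\log n/n)$, while the worst-case error for the prior does not tend to zero (Theorem 10).

Table 1 places these results among earlier ones.

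*Table 1: Guarantees of vanishing error in PU learning and related noise models.*

| Work | Prior unknown | Overlapping classes | Finite-sample bounds | Exact condition for every model |
|---|:-:|:-:|:-:|:-:|
| Risk estimators [3, 4] | × | ✓ | ✓ | × |
| Prior estimators [6–8] | ✓ | ✓ | ✓ | × |
| Hölder posteriors [9] | ✓ | ✓ | ✓ | × |
| VPU [10] | ✓ | ✓ | × | × |
| Realizable theory [1, 11] | ✓ | × | ✓ | 0/1-valued models |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 2 Problem setting and notations

Features $x\in\mathcal X$ have an arbitrary distribution $f$, and labels $y\in\{-1,+1\}$ have posterior $\Phi^*(x)=\mathbb P(y=+1\mid x)$. A *model* $\mathcal F$ is any class of measurable functions $\mathcal X\to[0,1]$. We fix a bias bound $\Gamma\ge1$ and an anchor level $\theta\in[1/2,1]$.

**Assumption 1.** *The posterior $\Phi^*$ belongs to $\mathcal F$. The samples $\mathcal U$ and $\mathcal P$ are independent, and consist of $n$ i.i.d. points from $f$ and from*

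$$f_P'(dx)=\frac{e(x)\Phi^*(x)f(dx)}{z},\qquad z=\mathbb E_f[e\Phi^*],$$

*respectively. The selection function $e:\mathcal X\to[1,\Gamma]$ is measurable and unknown.*

**Assumption 2.** *The anchor mass $f\{\Phi^*\ge\theta\}$ is at least $a>0$.*

The case $\Gamma=\theta=1$ is the basic setting of [10], with unbiased selection and exact anchors. General $\Gamma$ and $\theta$ correspond to the relaxation in [10, Assumption 7].

The excess risk of $h$ over the Bayes classifier is

$$\mathcal E(h)=\mathbb E_f\big[(1-2\Phi^*)_+1_{h=+1}+(2\Phi^*-1)_+1_{h=-1}\big].$$

Let $n_{\mathcal F}(\epsilon)$ be the least $n\ge1$ for which some randomized learner has $\mathbb E\,\mathcal E(\hat h)\le\epsilon$ on every instance $(\Phi^*,f,e)$ satisfying both assumptions with $a=\epsilon$. We call $\mathcal F$ *PU learnable* if $n_{\mathcal F}(\epsilon)<\infty$ for all $\epsilon>0$. Equivalently, the minimax excess risk tends to zero for each fixed $a$.

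To make our learners measurable, we assume that singletons are measurable. We also assume that, for every product of intervals $B\subset[0,1]^n$, the set of $n$-tuples that some $\Phi\in\mathcal F$ maps into $B$ is universally measurable. This holds for countable $\mathcal X$ and for jointly Borel parametric models on Euclidean space.

## 3 Prior-free PU learning

### 3.1 Pattern principle

Consider a large finite set and one further point $x_0$.

- In one world, $\Phi^*=1$ on the set and $\Phi^*(x_0)=0.6$.
- In another, $\Phi^*=1$ on a random sixth of the set, $\Phi^*=0.6$ on the rest of it, and $\Phi^*(x_0)=0.4$.

Both worlds have exact anchors. On average the second posterior is $2/3$ times the first, and PU data do not reveal a constant factor. Until points of the set recur in the sample, the worlds look alike, although they require opposite decisions at $x_0$.

The next two definitions generalize this example. Rows $r\in\{1,2\}$ stand for worlds, and columns $b\in\{1,2,3\}$ for blocks of points. Block $r$ holds the anchors of world $r$, and block 3 holds the disputed decisions.

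**Definition 3.** A *pattern* is a $2\times3$ array of pairs $(u_{rb},v_{rb})\in[0,1]^2$. It is *ambiguous* if

$$u_{11},u_{22}\ge\theta,\qquad u_{13}>\tfrac12>u_{23},$$

and there are $p_{rb}\in(0,1]$ and $e_{rb}\in[1,\Gamma]$ for which the matrix

$$(e_{rb}w_{rb})_{r,b},\qquad w_{rb}=p_{rb}u_{rb}+(1-p_{rb})v_{rb},\tag{2}$$

has rank one.

**Definition 4.** The model *shatters* a pattern *to order $k$* if there are points $x_{bi}$, indexed by *positions* $(b,i)\in[3]\times[k]$ and not necessarily distinct, with the following property. For each row $r$ and each set $S$ of positions, some $\Phi\in\mathcal F$ satisfies

- $|\Phi(x_{bi})-u_{rb}|\le1/k$ for $(b,i)\in S$;
- $|\Phi(x_{bi})-v_{rb}|\le1/k$ for $(b,i)\notin S$;
- $\Phi(x_{ri})\ge\theta$ for $(r,i)\in S$.

The model *contains* the pattern if it shatters it to every order.

For a quantitative version, call a pattern *$(\gamma,k)$-ambiguous* if two conditions hold:

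- $u_{11},u_{22}\ge\theta$, $u_{13}\ge\frac12+\gamma$ and $u_{23}\le\frac12-\gamma$.
- For some $p_{rb}\in[\gamma,1]$ and $e_{rb}\in[1,\Gamma]$, the rows of (2), each normalized to sum to one, are within $1/k$ in $\ell_1$.

The *ambiguity dimension* $\mathrm{amb}_\gamma(\mathcal F)$ is the supremum of the $k$ for which $\mathcal F$ shatters a $(\gamma,k)$-ambiguous pattern to order $k$. It is zero if there is no such $k$.

Our main theorem says that there is no other obstruction. All proofs are in the Supplementary Material.

**Theorem 5.** *For every $\mathcal F$, $\Gamma$ and $\theta$, the following are equivalent:*

1. *$\mathcal F$ is PU learnable.*
2. *$\mathcal F$ contains no ambiguous pattern.*
3. *$\mathrm{amb}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$.*

**Remark 6.** The main content is that statement 2 implies statement 1. An adversary may randomize the values of $\Phi^*$ with arbitrary dependence, and may let $f$ and $e$ depend on them. If any such strategy prevents learning, then so does one with two worlds, independent values, matched means and a known $f$. In particular, unlimited unlabeled data never make an unlearnable model learnable.

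### 3.2 A universal learning method

One method learns every learnable model. It pools the two samples and plays a prediction game on the pooled points.

Fix $\epsilon$ and integers $n,L$. Let $G=\{0,1/L,\dots,1\}\cup\{\theta\}$, and let $\lfloor t\rfloor_G$ be the largest element of $G$ not exceeding $t$. The *trace* of $\mathcal F$ on $x_1,\dots,x_n$ is

$$\mathcal T=\{(\lfloor\Phi(x_j)\rfloor_G)_{j\le n}:\Phi\in\mathcal F\}.$$

A *state* is a triple $(\phi,e,z)\in[0,1]^n\times[1,\Gamma]^n\times[\epsilon/2,\Gamma]$ such that $(\lfloor\phi_j\rfloor_G)_j\in\mathcal T$ and $\phi_j\ge\theta$ for at least $\epsilon n/4$ indices. It generates independent *marks*

$$s_j\sim\mathrm{Bernoulli}(q_j),\qquad q_j=\frac{e_j\phi_j}{e_j\phi_j+z}.\tag{3}$$

A *rule* gives, for each $j$ and each value of the other marks, a probability of predicting $+1$ at $j$. Predicting $+1$ costs $(1-2\phi_j)_+$, and predicting $-1$ costs $(2\phi_j-1)_+$. The loss is the expected cost averaged over $j$.

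The *value* of $\mathcal T$ is the least worst-case loss of a rule, or zero if there is no state. It is attained by compactness. We fix one optimal rule for each trace.

**Algorithm 1: Prediction on the pooled sample**

1. **Input:** $\mathcal P$, $\mathcal U$, $\mathcal F$, $\epsilon$, $L$ and a test point $x$.
2. Draw $j$ uniformly from $[n]$ and put $x_j=x$.
3. For each $i\ne j$, toss a fair coin $s_i$. Let $x_i$ be the $i$th point of $\mathcal P$ if $s_i=1$, and of $\mathcal U$ otherwise.
4. Compute the trace on $x_1,\dots,x_n$, and predict at $j$ with its optimal rule.

### 3.3 Comparison with related work

For deterministic labels, finite VC dimension suffices without the prior [1], even under bounded bias [11]. For arbitrary labels, Mansouri and Ben-David [11] show that only a multiplicative approximation to the best error is possible. Theorem 5 covers the noisy models between these extremes. Scale-sensitive dimensions govern supervised learning of probabilistic concepts [12], but Theorem 10 shows that supervised and prior-free learnability differ.

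Prior estimators have rates when an anchor set lies in a VC class [6], is visible to a kernel [7], or is isolated by a given score [8]. These are sufficient conditions, whereas Theorem 8 is an equivalence. Reeve and Kabán [9] determine minimax rates, up to logarithms, for Hölder posteriors under unknown label noise. Coudray et al. [13] obtain fast PU rates under Massart noise when the labeling propensity is known.

Several tools in our proofs are borrowed. Leave-one-out prediction follows Haussler, Littlestone and Warmuth [14]. Making a distribution nearly independent by revealing random coordinates is the pinning argument of Montanari [15] and of Raghavendra and Tan [16]. Proposition 13 is a weighted form of Pajor's lemma [17], and our lower bounds use the standard birthday argument. The new step is to apply these tools to two conditionally independent refinements of a least favorable distribution, which become the rows of a pattern.

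## 4 Theoretical analysis

Theorem 5 follows from a two-sided bound on the sample size.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $\gamma,\epsilon\in(0,1/2]$,*

$$n_{\mathcal F}(\gamma^2/8)\ge\frac{\gamma\sqrt{\mathrm{amb}_\gamma(\mathcal F)}}{C\,\Gamma},\qquad
n_{\mathcal F}(\epsilon)\le\left(\frac{\Gamma\big(1+\mathrm{amb}_{\epsilon^3/(6144\Gamma)}(\mathcal F)\big)}{\epsilon}\right)^{C}.$$

*The lower bound holds even if the learner knows $f$. Algorithm 1, with suitable $n$ and $L$, attains the upper bound.*

For the rest of this section let $\Gamma=\theta=1$. We call the prior *estimable*, or the posterior *learnable*, if the definition of Section 2 holds with loss $|\hat\pi-\pi_P|$, or $\mathbb E_f(\hat\Phi-\Phi^*)^2$, respectively. These are uniform notions. For one fixed instance, the prior can always be estimated consistently [5].

The *top dimension* $\mathrm{top}_\gamma(\mathcal F)$ is the supremum of the sizes of finite sets $X\subset\mathcal X$ with this property: for each $S\subset X$, some $\Phi\in\mathcal F$ equals $1$ on $S$ and is at most $1-\gamma$ on $X\setminus S$.

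**Theorem 8.** *The prior is estimable if and only if $\mathrm{top}_\gamma(\mathcal F)<\infty$ for all $\gamma>0$. For $n\ge2$ and any $a,\gamma>0$, some estimator satisfies*

$$\mathbb E|\hat\pi-\pi_P|\le4\gamma+C\log n\,\sqrt{\frac{1+\mathrm{top}_\gamma(\mathcal F)}{an}}.$$

*If $\mathrm{top}_\gamma(\mathcal F)=\infty$, the minimax error at $a=1/4$ is at least $\gamma/4$ for every $n$.*

We next compare with *supervised* learning, where the instances are the same but the data are i.i.d. pairs $(x,y)$.

**Theorem 9.**

1. *If the prior is estimable, then $\mathcal F$ is PU learnable if and only if it is learnable with supervision.*
2. *For every $\mathcal F$, the posterior is learnable from PU data if and only if it is learnable with supervision. In that case the prior is estimable.*
3. *Suppose $\mathcal F$ is closed under $\Phi\mapsto c\Phi/(c\Phi+1-\Phi)$ for all $c>0$. Then $\mathcal F$ is PU learnable if and only if it is learnable with supervision. In that case the prior is estimable at rate $O(\log n/\sqrt{an})$.*

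The closure in part 3 means that the model has a free bias in its logit. For such models, and whenever the posterior is the target, the unknown prior is never what prevents learning. The next section shows that it can be decisive for other models.

## 5 Example: Massart noise

Let $\theta=1$, and let $\mathcal H$ be a class of measurable sets with finite VC dimension $d$. Assume that two distinct members have infinite intersection. Assume also that every member is a pointwise limit of members of one countable subclass. Halfspaces satisfy both conditions.

For $\eta\in(0,1/2)$, let $\mathcal F_\eta$ consist of all measurable $\Phi$ such that, for some $H\in\mathcal H$, $\Phi\ge1-\eta$ on $H$ and $\Phi\le\eta$ off $H$.

**Theorem 10.**

1. *$\mathcal F_\eta$ is PU learnable if and only if $\Gamma\sqrt\eta\le1-\eta$. For $\Gamma=1$, this means $\eta\le(3-\sqrt5)/2\approx0.382$.*
2. *If the inequality is strict, some learner has $\mathbb E\,\mathcal E(\hat h)\le C(a,\eta,\Gamma)\,d\log n/n$ for $n\ge2$.*
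3. *For $\Gamma=1$ and $a=1/4$, the minimax error for the prior is at least $\eta/4$ for every $n$.*

Below the threshold, the classifier is thus learned at the supervised rate, up to a logarithm, with no uniformly accurate estimate of the prior available at any sample size. Above the threshold, with $\Gamma=1$, the prior is indispensable: the model is learnable through (1) when $\pi_P$ is given, and unlearnable otherwise.

## 6 Conclusion

Ambiguous patterns are the only obstruction to PU learning without the class prior. Estimating the prior is governed by a different dimension, and standard noise models separate the two tasks.

The results are statistical and assume a correctly specified model. Algorithm 1 is not computationally efficient, and we have not optimized the exponent in Theorem 7.

## Broader Impact

This work is theoretical. It suggests one practical caution: an accurate PU classifier need not give an accurate estimate of prevalence.

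# Supplementary Material

## A Analysis of prior-free PU learning

We write $\operatorname{avg}_j$ for the average over $j\in[n]$. We often use Chebyshev's inequality in this form: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$.

### A.1 Proof of the lower bound in Theorem 7

Suppose $\mathcal F$ shatters a pattern to order $k$, and fix weights $p_{rb},e_{rb}$. The *random instance of row $r$* is defined as follows.

- Each position $(b,i)$ enters $S$ independently with probability $p_{rb}$, and $\Phi^*$ is the function that Definition 4 provides for $(r,S)$.
- $f$ is the law of $x_{bi}$ at a uniform position.
- $e(x)$ is the average of $e_{rb}$ over the positions with $x_{bi}=x$, and is $1$ at all other points.

A *trial* draws a uniform position $(b,i)$ and accepts it with probability $e_{rb}\Phi^*(x_{bi})/\Gamma$. Given $S$, the accepted points are i.i.d. from $f_P'$. If $z=0$, we define $\mathcal P$ arbitrarily. An *ideal trial* accepts with probability $e_{rb}w_{rb}/\Gamma$ instead.

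**Proposition 11.** *Fix a position $j$ and condition on whether $j\in S$. The positions and outcomes of $m$ trials are within total variation distance $2m^2/k$ of those of $m$ independent ideal trials.*

*Proof.* The drawn positions are distinct and different from $j$, except with probability at most $\binom{m+1}2/(3k)\le m^2/k$. On that event, their memberships in $S$ are independent with probabilities $p_{rb}$. Replacing each $\Phi^*(x_{bi})$ by $u_{rb}$ or $v_{rb}$, according to membership, then produces ideal trials. Each replacement changes an acceptance probability by at most $1/k$. ∎

Assume $n=n_{\mathcal F}(\gamma^2/8)$ is finite, and put $m=\lceil600\Gamma n/\gamma\rceil$. Suppose that a $(\gamma,k)$-ambiguous pattern is shattered to order $k\ge100m^2$.

An ideal trial accepts with probability at least $w_{rr}/(3\Gamma)\ge\gamma/(6\Gamma)$. By Markov's inequality, $m$ ideal trials give $n$ acceptances with probability at least $0.99$. An accepted ideal position has its block drawn from the normalized row of (2), and is uniform within the block. Hence the ideal $n$-samples of the two rows are within distance $n/k\le0.01$. The distribution $f$ is the same for both rows.

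Fix $j$ in block 3 and condition on $j\in S$. The laws of the data under the two rows are then within $2(0.02+0.01)+0.01=0.07$. The Bayes decisions at $x_j$ are opposite, so the two conditional error probabilities sum to at least $0.93$. An error costs at least $2\gamma-2/k\ge\gamma$.

Let $A$ be the event that at least $\gamma k/2$ positions of block $r$ lie in $S$. It is independent of $\{j\in S\}$ and fails with probability at most $4/(\gamma k)\le0.01$. On $A$, the anchor mass is at least $\gamma/6\ge\gamma^2/8$. Block 3 holds a third of the positions and $\mathbb P(j\in S)\ge\gamma$, so

$$\sum_{r=1}^2\mathbb E_{\text{row }r}\big[\mathcal E(\hat h)1_A\big]\ge\frac{0.91\,\gamma^2}{3}>2\cdot\frac{\gamma^2}{8}.$$

This contradicts the definition of $n$. Therefore $\mathrm{amb}_\gamma(\mathcal F)<100m^2$, which is the claimed bound. ∎

### A.2 Proof of the upper bound in Theorem 7

Put

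$$\xi=\frac{\epsilon}{3\Gamma},\qquad\kappa=\frac{\epsilon^2}{1024},\qquad\gamma=\frac{\xi\kappa}2=\frac{\epsilon^3}{6144\Gamma},\qquad k=\mathrm{amb}_\gamma(\mathcal F)+1,$$

and assume $k<\infty$. Define successively

$$L=\Big\lceil\frac{120\Gamma k}{\gamma\xi^2}\Big\rceil,\qquad\tau=\frac{\xi}{L(L+2)},\qquad K=\Big\lceil\frac{96k(L+2)^4}{\tau\kappa}\Big\rceil,\qquad\delta=\frac{\kappa^2}{6L},$$

$$T'=\Big\lceil\frac{K^2\log(L+2)}{\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{\log(\Gamma L+1)+T'\log(L+2)}{\delta^2}\Big\rceil,\qquad n=\Big\lceil\frac T\delta\Big\rceil.$$

Each parameter is bounded by a fixed polynomial in the earlier ones and their reciprocals. Thus $n\le(\Gamma k/\epsilon)^C$. Note also that $1/L\le\gamma$ and $|G|\le L+2$.

**Step 1: Reduction to the game.** Suppose the test point of Algorithm 1 is drawn from $g=(f+f_P')/2$, together with its unseen mark. The $n$ marked points are then i.i.d. and independent of $j$. Given the points, the marks obey (3) with $\phi_i=\Phi^*(x_i)$ and $e_i=e(x_i)$.

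We have $z\in[\epsilon/2,\Gamma]$ and $g\{\Phi^*\ge\theta\}\ge\epsilon/2$. So $(\phi,e,z)$ is a state, except with probability at most $8/(\epsilon n)\le\epsilon/4$. If every trace has value at most $\epsilon/4$, the expected cost under $g$ is at most $\epsilon/2$. Since $f\le2g$, the expected excess risk is then at most $\epsilon$.

It remains to rule out a trace $\mathcal T$, on points $x_1,\dots,x_n$, with value above $\epsilon/4$. The rules form a finite-dimensional cube on which each loss is affine. By compactness and the minimax theorem, there is a finitely supported distribution of states under which every rule has expected loss above $\epsilon/4$.

Draw a state from this distribution, generate its marks, and put $V_j=\lfloor\phi_j\rfloor_G$. We will show that $\mathrm{amb}_\gamma(\mathcal F)\ge k$, a contradiction.

**Step 2: Side information.** Let $I_1,I_2,\dots$ and $J_1,J_2,\dots$ be uniform in $[n]$. Let $t$ be uniform in $\{0,\dots,T-1\}$ and $t'$ uniform in $\{0,\dots,T'-1\}$. All of these are independent of each other, of the state and of the marks. With $\zeta=\lceil Lz\rceil/L$, define

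$$O_i=(I_1,s_{I_1},\dots,I_i,s_{I_i}),\qquad Z_i=(\zeta,J_1,V_{J_1},\dots,J_i,V_{J_i}),$$

and put $O=(t,O_t)$ and $Z=(t',Z_{t'})$. Thus $O$ consists of observable marks, while $Z$ reveals hidden values.

Let $\mu_j$ be the law of $V_j$ given $(O,Z)$. Let $\beta$ be the total variation distance between the law of $(V_{j_1},\dots,V_{j_K})$ given $(O,Z)$ and the product $\mu_{j_1}\otimes\dots\otimes\mu_{j_K}$, averaged over $(j_1,\dots,j_K)\in[n]^K$.

The next proposition says that revealing $Z$ makes the hidden values nearly independent, but hardly changes the predicted marks.

**Proposition 12.** *We have $\mathbb E\beta\le\delta$ and $\mathbb E\operatorname{avg}_j\big|\mathbb E[q_j\mid O,Z]-\mathbb E[q_j\mid O]\big|\le2\delta$.*

*Proof.* Write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. Put

$$h_i=\mathbb H(V_{J_{i+1}}\mid J_{i+1},O,Z_i)\in[0,\log(L+2)].$$

The indices are i.i.d. and conditioning reduces entropy, so $h_i$ is nonincreasing. Given $t'=i$, the chain rule shows that the mean Kullback–Leibler divergence of the joint law from the product law in the definition of $\beta$ equals

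$$Kh_i-\sum_{l=0}^{K-1}h_{i+l}\le K(h_i-h_{i+K}).$$

The average over $i<T'$ telescopes to at most $K^2\log(L+2)/T'\le\delta^2$. Pinsker's and Jensen's inequalities give the first claim.

For the second claim, $t'$ and the $J$'s are independent of $O_T$. Given them, $Z$ has at most $(\Gamma L+1)(L+2)^{T'}$ values. The chain rule therefore gives

$$\sum_{i=0}^{T-1}\operatorname{avg}_j\mathbb I(Z;s_j\mid O_i)=\mathbb I(Z;O_T)\le T\delta^2.$$

By the same two inequalities, $\mathbb E\operatorname{avg}_j|\mathbb E[s_j\mid O,Z]-\mathbb E[s_j\mid O]|\le\delta$.

The marks are independent given the state. So for $j\notin\{I_1,\dots,I_t\}$, we may replace $s_j$ by $q_j$ in both conditional expectations. The other indices form a fraction at most $T/n\le\delta$. ∎

**Step 3: Two conflicting worlds.** Define the target sets

$$Y_{11}=Y_{22}=[\theta,1],\quad Y_{12}=Y_{21}=[0,1],\quad Y_{13}=[\tfrac12+\gamma,1],\quad Y_{23}=[0,\tfrac12-\gamma].$$

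Let $A_j=\mathbb P(V_j\in Y_{13}\mid O)$ and $B_j=\mathbb P(V_j\in Y_{23}\mid O)$.

Consider the rule that samples $O$ and predicts $+1$ at $j$ exactly when $A_j\ge B_j$. If $j$ is among the sampled indices, it predicts $+1$ without reading $s_j$. Predicting $+1$ costs at most $1_{V_j\in Y_{23}}+4\gamma$, and predicting $-1$ costs at most $1_{V_j\in Y_{13}}+4\gamma$. Hence

$$\frac\epsilon4<\delta+4\gamma+\mathbb E\operatorname{avg}_j\min(A_j,B_j).$$

The last term is therefore at least $\epsilon/16$. By Jensen's inequality, $\mathbb E\operatorname{avg}_jA_jB_j\ge(\epsilon/16)^2=4\kappa$.

Draw $Z^1,Z^2$ independently from the law of $Z$ given $O$. Let $\mathbb P^r$ be the law of the state given $O$ and $Z=Z^r$. Write $\mu_j^r,\beta^r,\zeta^r$ for the corresponding quantities, and put

$$q_j^r=\mathbb E^r q_j,\qquad\Delta=\operatorname{avg}_j|q_j^1-q_j^2|,\qquad Q=\operatorname{avg}_j\mu^1_j(Y_{13})\,\mu_j^2(Y_{23}).$$

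Conditional independence gives $\mathbb EQ\ge4\kappa$. Proposition 12 gives $\mathbb E[\Delta+\beta^1+\beta^2]\le6\delta$. So some outcome $(O,Z^1,Z^2)$ satisfies

$$Q-\frac{2L}\kappa(\Delta+\beta^1+\beta^2)\ge2\kappa.$$

Fix this outcome. Since $Q\le1$,

$$Q\ge2\kappa,\qquad\Delta+\beta^1+\beta^2\le\frac{\kappa}{2L}.\tag{4}$$

Every state has at least $\epsilon n/4$ anchors, so $\operatorname{avg}_j\mu_j^r(Y_{rr})\ge\epsilon/4\ge2\kappa$. For $b=1,2,3$, define

$$D_b=\big\{j:\ \mu^1_j(Y_{1b})\ge\kappa,\ \ \mu^2_j(Y_{2b})\ge\kappa,\ \ |q_j^1-q_j^2|\le1/L\big\}.$$

The first two conditions hold together for at least $\kappa n$ indices. By (4), the third fails for at most $\kappa n/2$. Thus $|D_b|\ge\kappa n/2$.

**Step 4: An ambiguous pattern.** Fix $r$, $b$ and $j\in D_b$. Call a value in $G$ *heavy* if its $\mu_j^r$-mass is at least $\tau$.

Reweight $\mathbb P^r$ by the density $(1-q_j)/(1-q_j^r)$. By (3), $1-q_j\ge\xi$, so this density lies in $[\xi,1/\xi]$. We have $(1-q_j)e_j\phi_j=zq_j$ and $|z-\zeta^r|\le1/L$. Hence the reweighted mean of $e_j\phi_j$ is within $1/(\xi L)$ of $\zeta^rq_j^r/(1-q_j^r)$.

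The reweighted probability that $V_j$ is not heavy is at most $(L+2)\tau/\xi=1/L$. Condition on $V_j$ being heavy, and replace $\phi_j$ by $V_j$. This moves the mean by at most $2\Gamma/L\le1/(\xi L)$.

Let $\nu$ be the resulting law of $V_j$, and let $w$ be its mean. The resulting mean of $e_jV_j$ equals $\bar ew$ for some $\bar e\in[1,\Gamma]$. Moreover, $\nu(Y_{rb})\ge\xi\kappa-1/L\ge\gamma$.

The distributions on the heavy values with mean $w$ form a polytope whose vertices have at most two atoms. Some vertex gives $Y_{rb}$ mass at least $\gamma$. Let $u$ be its most probable atom in $Y_{rb}$, and let $v$ be the other atom, or $v=u$ if there is only one. Then $w=pu+(1-p)v$ with $p\ge\gamma$. Since $\zeta^r\ge\xi$,

$$\Big|\frac{\bar ew}{\zeta^r}-\frac{q_j^r}{1-q_j^r}\Big|\le\frac2{\xi^2L}.\tag{5}$$

Doing this for both rows assigns four grid values to each $j\in D_b$. They are constant on some $D_b'\subset D_b$ of size at least $\kappa n/(2(L+2)^4)$. Take these values as column $b$ of a pattern. Take the weights $p_{rb},e_{rb}$ from any one index in $D_b'$.

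For that index, the odds $q_j^r/(1-q_j^r)$ of the two rows differ by at most $1/(\xi^2L)$. By (5), the two vectors $(e_{rb}w_{rb}/\zeta^r)_{b\le3}$ are within $15/(\xi^2L)$ in $\ell_1$. Each has norm at least $\gamma/(4\Gamma)$, because $w_{rr}\ge\gamma/2$ and $\zeta^r\le2\Gamma$. After normalization, their distance is at most

$$2\cdot\frac{15}{\xi^2L}\cdot\frac{4\Gamma}\gamma\le\frac1k.$$

Since $u_{rb}\in Y_{rb}$, the pattern is $(\gamma,k)$-ambiguous.

**Step 5: Shattering.** Approximate independence must now be turned into the presence of every combination of values.

**Proposition 13.** *Let $\nu_1,\dots,\nu_K$ be distributions on $G$, let $0<\tau\le1/|G|$, and put $G_i=\{v:\nu_i(v)\ge\tau\}$. Say that $\mathcal C\subset G^K$ fills $R\subset[K]$ if its projection to $R$ contains $\prod_{i\in R}G_i$. If $R$ includes each index independently with probability $\tau$, then*

$$\mathbb P(\mathcal C\text{ fills }R)\ge(\nu_1\otimes\dots\otimes\nu_K)(\mathcal C).$$

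*Proof.* We use induction on $K$. A set fills $\emptyset$ exactly when it is nonempty, which settles $K=0$.

For $K\ge1$, let $\mathcal C_v\subset G^{K-1}$ be the slice with last coordinate $v$. Condition on $R'=R\setminus\{K\}$, and let $W=\{v:\mathcal C_v\text{ fills }R'\}$.

- If $W\supset G_K$, then $\mathcal C$ fills both $R'$ and $R'\cup\{K\}$.
- If $W$ is nonempty but misses an element of $G_K$, then $\mathcal C$ fills $R'$ and $\nu_K(W)\le1-\tau$.

In both cases, and trivially when $W$ is empty, the conditional probability that $\mathcal C$ fills $R$ is at least $\nu_K(W)$. Its expectation is $\sum_v\nu_K(v)\,\mathbb P(\mathcal C_v\text{ fills }R')$. Apply the induction hypothesis to each slice. ∎

Draw $j_1,\dots,j_K$ independently and uniformly from $[n]$, and draw $R$ as in the proposition. Let

$$\mathcal C=\{(v_{j_1},\dots,v_{j_K}):v\in\mathcal T\}.$$

Under either $\mathbb P^r$, the vector $(V_{j_1},\dots,V_{j_K})$ lies in $\mathcal C$. So the mean of $(\bigotimes_i\mu^r_{j_i})(\mathcal C)$ is at least $1-\beta^r$. By Proposition 13 and (4), with probability at least $1-\beta^1-\beta^2\ge3/4$, the set $\mathcal C$ fills $R$ for the heavy values of each of the two rows.

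For each $b$, the number of $i\in R$ with $j_i\in D_b'$ is binomial with mean at least $48k$. It is below $3k$ with probability at most $1/12$. Hence, in some outcome, both filling events hold and all three counts are at least $3k$.

Choose disjoint sets of $k$ such indices $i$, one set for each $b$, and take the points $x_{j_i}$ as the three blocks. The values $u_{rb},v_{rb}$ are heavy for row $r$ throughout block $b$. So for each row and each $S$, some $\Phi\in\mathcal F$ rounds down to exactly the prescribed values. This $\Phi$ is within $1/L\le1/k$ of them, and it is at least $\theta$ where required.

The pattern is therefore shattered to order $k$, which contradicts $k>\mathrm{amb}_\gamma(\mathcal F)$. ∎

### A.3 Proof of Theorem 5

Theorem 7 shows that statements 1 and 3 are equivalent. An ambiguous pattern is $(\gamma,k)$-ambiguous for some $\gamma>0$ and all $k$, so statement 3 implies statement 2.

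Conversely, suppose $\mathrm{amb}_\gamma(\mathcal F)=\infty$. Take witnessing patterns of orders tending to infinity. Pass to a subsequence along which all $u_{rb},v_{rb},p_{rb},e_{rb}$ converge. The row sums of (2) stay at least $\gamma/2$, so the normalized rows agree in the limit. The limit pattern is thus ambiguous.

Given $k$, take a witness of order at least $2k$ whose entries are within $1/(2k)$ of the limit. The first $k$ points of each of its blocks shatter the limit pattern to order $k$. ∎

### A.4 Proof of Theorem 8

**Upper bound.** We use the following result of [18]. If a class of partial functions $[n]\to\{0,1,*\}$ has VC dimension at most $D$, there is a family of at most $n^{C(1+D)\log n}$ total functions that contains an extension of each of them.

Form $n$ marked points by fair coin tosses, as in Algorithm 1. Their marks have means

$$q_j=\frac{\Phi^*(x_j)}{\Phi^*(x_j)+\pi_P}\le q^*:=\frac1{1+\pi_P}.$$

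Associate with each $\Phi$ the partial function that is $1$ where $\Phi(x_j)=1$ and $0$ where $\Phi(x_j)\le1-\gamma$. This class has VC dimension at most $\mathrm{top}_\gamma(\mathcal F)$. Let $\mathcal B$ be a family of extensions as above, viewed as subsets of $[n]$. It does not depend on the marks.

Let $\hat q$ be the largest average mark over the sets $B\in\mathcal B$ with $|B|\ge an/4$, clipped to $[1/2,1]$. If there is no such set, put $\hat q=1$. Output $\hat\pi=1/\hat q-1$.

Except with probability $8/(an)$, the extension belonging to $\Phi^*$ has at least $an/4$ elements. On that set, $q_j\ge(1-\gamma)q^*$. Given the points, Hoeffding's lemma bounds the expected largest deviation of the averages from their means by $\sqrt{2\log(2|\mathcal B|)/(an)}$. Hence

$$\mathbb E|\hat q-q^*|\le\gamma+C\log n\sqrt{\frac{1+\mathrm{top}_\gamma(\mathcal F)}{an}}+\frac8{an}.$$

Finally, $|\hat\pi-\pi_P|\le4|\hat q-q^*|$. The last term above is absorbed when $an\ge1$, and the bound is trivial otherwise.

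**Lower bound.** We first make the low values nearly constant.

**Proposition 14.** *If $\mathrm{top}_\gamma(\mathcal F)=\infty$, there is $v\le1-\gamma$ with the following property. For every $k$ there are $3k$ points such that, for each subset $S$ of them, some $\Phi\in\mathcal F$ equals $1$ on $S$ and is within $1/k$ of $v$ on the other points.*

*Proof.* Fix an integer $L$. Take $N$ points and functions $\Phi_S$ as in the definition of the top dimension. Draw $v_1,\dots,v_N$ independently and uniformly from $\{0,1/L,\dots,(L-1)/L\}$. Call $S$ *good* if $\lfloor L\Phi_S(x_i)\rfloor/L=v_i$ for all $i\notin S$.

The expected number of good sets is $\sum_SL^{-(N-|S|)}=(1+1/L)^N$. Fix an outcome with at least this many. For large $N$, Sauer's lemma shows that the good sets shatter $3L^2$ points. Among these, $3L$ points share one value $v_i=v^{(L)}\le1-\gamma$. Any limit point $v$ of the $v^{(L)}$ has the required property. ∎

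On these points, use the pattern with all entries $(1,1)$ in row 1 and all entries $(1,v)$ in row 2. Take $p_{rb}=1/2$ and $e_{rb}=1$, so that the normalized rows are equal. Fix $n$, and apply Proposition 11 with $m=\lceil k^{1/3}\rceil$. The total variation distance between the two laws of the data tends to zero as $k\to\infty$.

In row 1, the prior and the anchor mass are $1$. In row 2, they converge in probability to $(1+v)/2\le1-\gamma/2$ and to $1/2$, respectively. So the two expected errors sum to at least $\gamma/2-o(1)$, and the minimax error is at least $\gamma/4$. The two bounds together give the equivalence. ∎

### A.5 Proof of Theorem 9

Since $\pi_P\ge a$, a large enough supervised sample simulates a PU sample with high probability. It therefore suffices to start from a supervised learner.

*Part 1.* We use the enumeration idea of [19]. Suppose the supervised learner reaches error $\epsilon/2$ with $m$ examples. Run it on $m$ unlabeled points under all $2^m$ labelings. One labeling is the true one, so the best output has expected error at most $\epsilon/2$.

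Using fresh data and the prior estimator, estimate (1) for every output and select the minimizer. By Hoeffding's inequality, the additional expected error tends to zero uniformly over instances.

The same argument applies to posteriors $\Psi:\mathcal X\to[0,1]$, because

$$\mathbb E_f(\Psi-\Phi^*)^2=\mathbb E_f\Psi^2-2\pi_P\mathbb E_{f_P}\Psi+\mathbb E_f(\Phi^*)^2.$$

*Part 2.* Suppose $\mathrm{top}_\gamma(\mathcal F)=\infty$, and take the random instance of row 2 from Section A.4. With $\Gamma=1$, a trial is a supervised example. By Proposition 11, the laws of $n$ examples given $j\in S$ and given $j\notin S$ are within $4n^2/k$.

These two events are equally likely, and the corresponding values of $\Phi^*(x_j)$ differ by at least $\gamma-1/k$. Letting $k\to\infty$ shows that the posterior is not learnable with supervision.

Supervised learnability of the posterior thus forces every top dimension to be finite. Theorem 8 and the argument of part 1 finish the proof.

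*Part 3.* Suppose the sets $\{\Phi=1\}$ have infinite VC dimension. The transformation fixes the value $1$ and sends every smaller value to $0$ as $c\to0$. So the conclusion of Proposition 14 holds with $v=0$. The argument of part 2 then shows that the classifier is not learnable with supervision.

For a model that is learnable with supervision, $\mathrm{top}_\gamma(\mathcal F)$ is therefore bounded independently of $\gamma$. Apply Theorem 8 with $\gamma=1/n$, and then part 1. ∎

### A.6 Proof of Theorem 10

*Part 1.* Suppose $\mathcal F_\eta$ contains an ambiguous pattern. Its entries lie in $[0,\eta]\cup[1-\eta,1]$. The numbers $u_{rb}$ and $v_{rb}$ lie in the same interval, since otherwise $\mathcal H$ would shatter arbitrarily large sets. As $u_{22}=1$ and $p_{22}>0$, we get

$$w_{22}>1-\eta,\qquad w_{13}\ge1-\eta,\qquad w_{12}\le1,\qquad w_{23}\le\eta.$$

The rank-one condition on columns 2 and 3 now gives

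$$(1-\eta)^2<e_{22}w_{22}\,e_{13}w_{13}=e_{12}w_{12}\,e_{23}w_{23}\le\Gamma^2\eta.$$

Conversely, suppose $(1-\eta)^2<\Gamma^2\eta$. Choose $w\in(1-\eta,1)$ with $t=w(1-\eta)/\Gamma^2\le\eta$, and consider the pattern

$$\begin{pmatrix}(1,1)&(1,1)&(1-\eta,1-\eta)\\(1,1-\eta)&(1,1-\eta)&(t,t)\end{pmatrix}.$$

Suitable weights make the rows of (2) equal to $(\Gamma,\Gamma,1-\eta)$ and $(w,w,\Gamma t)$. These are proportional, so the pattern is ambiguous.

Take $H_1,H_2\in\mathcal H$ with infinite intersection, ordered so that there is a point $x_0\in H_1\setminus H_2$. Use distinct points of $H_1\cap H_2$ for blocks 1 and 2, and copies of $x_0$ for block 3. Posteriors with Bayes set $H_r$ realize row $r$ to every order. Theorem 5 now gives part 1.

*Part 2.* Define $c>1$ by $c^2\Gamma\sqrt\eta=1-\eta$. Let $H^*$ be the Bayes set and $\rho=e\Phi^*/z$. We have $f(H^*)\ge a$ and $a\le z\le\Gamma$. Moreover,

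$$\rho\le\frac\Gamma z\ \text{ everywhere},\qquad\rho\ge\frac{1-\eta}z\ \text{ on }H^*,\qquad\rho\le\frac{\Gamma\eta}z\ \text{ off }H^*.$$

From the empirical distributions of the first half of the data, compute

$$\hat m=\max\big\{\hat f_P'(H)/\hat f(H):H\in\mathcal H,\ \hat f(H)\ge a/2\big\},\qquad\lambda=\sqrt\eta\,\hat m.$$

If no set qualifies, put $\hat m=1$.

Suppose both empirical distributions are uniformly accurate on $\mathcal H$, to within a small constant depending on $(a,\eta,\Gamma)$. Then $(1-\eta)/(cz)\le\hat m\le c\Gamma/z$. By the VC inequality, this accuracy fails with probability at most $C(a,\eta,\Gamma)\,d\log n/n$. When it holds,

$$\rho/\lambda\ge c\ \text{ on }H^*,\qquad\rho/\lambda\le1/c\ \text{ off }H^*,\qquad\lambda\ge\eta.$$

Use the second half of the data to form marked points, choosing $\mathcal P$ with probability $1/(1+\lambda)$ and $\mathcal U$ otherwise. Then $\mathbb P(s=1\mid x)=\rho/(\rho+\lambda)$. This is a supervised problem with Bayes set $H^*$ and margin $|2\mathbb P(s=1\mid x)-1|\ge\sigma:=(c-1)/(c+1)$.

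For such a problem, empirical risk minimization over $\mathcal H$ has expected excess risk at most $Cd\log n/(n\sigma)$ [20]. For its output $\hat H$, that excess risk is at least

$$\frac{\sigma\lambda}{1+\lambda}\,f(\hat H\triangle H^*).$$

The classifier that predicts $+1$ on $\hat H$ has $\mathcal E\le f(\hat H\triangle H^*)$, which proves part 2.

*Part 3.* Any finite subset of an infinite member of $\mathcal H$ witnesses the top dimension at scale $\eta$. So $\mathrm{top}_\eta(\mathcal F_\eta)=\infty$, and Theorem 8 applies. ∎
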